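# The Statistical Price of Accurate Equilibria in Linear Markov Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the accuracy of an equilibrium solver affects learning in two-player zero-sum Markov games with a linear structure. The algorithm OMNI-VI of Xie, Chen, Wang and Yang (2020) computes a Coarse Correlated Equilibrium (CCE) at each state after rounding the payoffs to accuracy $\epsilon$. We show that greater accuracy makes it learn more slowly in the worst case. With dimension $d$, horizon $H$, $A$ actions per player and $T$ timesteps, the best $\epsilon$-accurate solver with a tuned bonus has duality gap
$$\tilde\Theta\Big(\sqrt{d^3H^3T\cdot\min\{A,\log(1/\epsilon)\}}\Big)$$
for large $T$ and a wide range of $\epsilon$. The lower bound also covers exact solvers: with the prescribed bonus, all of them suffer a linear gap on a game with $O(\log T)$ actions. This settles the open problem of whether the rounding can be removed. It also shows that the published bound is tight for OMNI-VI in $d$, $H$ and $T$. On the positive side, rounding the payoffs entrywise is enough, and turn-based games need no rounding.

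## 1 Introduction

Optimistic self-play algorithms for zero-sum Markov games keep upper and lower confidence bounds on the action values. At each state they play an equilibrium of the general-sum game formed by the two bounds. Xie et al. (2020) combined this scheme with linear function approximation in the algorithm OMNI-VI and proved a duality gap bound of $\tilde O(\sqrt{d^3H^3T})$.

OMNI-VI does not solve the matrix game that it constructs. It first moves the game to a nearby point of an $\epsilon$-net, because CCE values are discontinuous in the payoffs and this defeats the usual covering argument. Xie et al. (2020, Section 3.2.1) left open whether a better analysis would make this step unnecessary. Their proof also has an odd feature: the bonus it requires grows with $\log(1/\epsilon)$, so a finer net eventually gives a worse guarantee. This suggests a quantitative question: *does each additional digit of accuracy in the equilibrium cost samples?*

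We show that it does. The number of episodes needed to reach a given average gap grows linearly with the number of digits, up to logarithmic factors, until that number reaches the number of actions. The cause is overfitting. An accurate equilibrium can tell which states occur in the data, play well there, and play badly elsewhere. Our analysis has three main ingredients.

1. **The Gram matrix as a memory.** The low-order digits of the Gram matrix can record which states have been visited. At accuracy $\epsilon$, about $d^2\log(1/\epsilon)$ of these digits are visible through the bonus.

2. **Equilibria that read digits.** We construct a matrix game with $O(m)$ actions in which *every* CCE reveals a prescribed digit among the first $m$. No rule for selecting among equilibria can avoid this.

3. **Concentration without a uniform cover.** Linear transition kernels are dominated by a single measure. For the upper bounds, this lets us replace an $\ell_\infty$ cover by a count of the possible behaviors of the solver on finitely many states.

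### 1.1 Related Work

The closest result is the $2\times2$ example of Xie et al. (2020, Appendix E), which shows that CCE values are not Lipschitz. It obstructs a proof technique but does not make the algorithm fail. Ghosh et al. (2022) meet a similar obstruction in constrained linear MDPs and avoid it with softmax policies.

The best known efficient algorithm for linear Markov games is that of Li et al. (2026). It attains the minimax rate $\tilde O(\sqrt{d^2H^2T})$ for large $T$ through weighted regression, and it also rounds its parameters. Our lower bound implies that their $\sqrt{dH}$ improvement could not have come from a sharper analysis of OMNI-VI. For linear MDPs, Zhang et al. (2026) prove a different, gap-dependent lower bound for algorithms with elliptical bonuses.

We borrow several ideas. Digit extraction is a standard route to VC lower bounds (Bartlett et al., 1998), and parametric linear programs can have exponentially many breakpoints (Murty, 1980). Our program uses the sawtooth expansion of the square (Yarotsky, 2017; see also Beach et al., 2022). Making an algorithm record its sample is a device from stochastic convex optimization (Amir et al., 2021). Our upper bounds combine the coupling method of smoothed online learning (Haghtalab et al., 2021; Block et al., 2022) with the sign-pattern counting of Goldberg and Jerrum (1995).

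## 2 Background and Preliminaries

### 2.1 Notation

The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide universal constants. We write $\Pi_H$ for clipping to $[-H,H]$, and $\|v\|_\Sigma=\sqrt{v^\top\Sigma v}$. Each player has the action set $\mathcal A$, of size $A\ge2$. Player P1 maximizes and P2 minimizes. A distribution $\sigma$ on $\mathcal A^2$ is a CCE of the payoff matrices $(Q_1,Q_2)$ if
$$\mathbb E_\sigma Q_1(a,b)\ge\mathbb E_\sigma Q_1(a',b),\qquad \mathbb E_\sigma Q_2(a,b)\le\mathbb E_\sigma Q_2(a,b')\qquad\forall a',b'.\tag{1}$$

### 2.2 Linear Markov Games

The game has state space $\mathcal S$, horizon $H\ge2$, rewards $r_h\in[-1,1]$ and transition kernels $\mathbb P_h$.

**Assumption 1 (Linearity).** For a known map $\phi:\mathcal S\times\mathcal A^2\to\mathbb R^d$ with $\|\phi\|\le1$, we have $r_h=\langle\phi,\theta_h\rangle$ and $\mathbb P_h(\cdot\mid x,a,b)=\langle\phi(x,a,b),\mu_h(\cdot)\rangle$. Moreover, $\|\theta_h\|\le\sqrt d$, and $\|\int V\,d\mu_h\|\le\sqrt d$ whenever $|V|\le1$.

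The last condition is the normalization of Xie et al. (2020) in the form used in their proofs. As in that paper, the game is played for $K$ episodes from arbitrary initial states $x_1^k$, and $T=KH$. Let $\pi^k,\nu^k$ be the players' marginal policies in episode $k$, and let $*$ denote a best response. The total duality gap is
$$\mathrm{Gap}(K)=\sum_{k=1}^K\big[V_1^{*,\nu^k}(x_1^k)-V_1^{\pi^k,*}(x_1^k)\big].$$
Each summand is nonnegative.

### 2.3 Algorithm and Solvers

Write $\phi_h^\tau$ and $r_h^\tau$ for the feature and reward at step $h$ of episode $\tau$. In episode $k$, OMNI-VI starts from $\overline V_{H+1}=\underline V_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$\Lambda_h=I+\sum_{\tau<k}\phi_h^\tau(\phi_h^\tau)^\top,\qquad \overline w_h=\Lambda_h^{-1}\sum_{\tau<k}\phi_h^\tau\big[r_h^\tau+\overline V_{h+1}(x_{h+1}^\tau)\big],$$
$$\overline Q_h=\Pi_H\big(\langle\overline w_h,\phi\rangle+\beta\|\phi\|_{\Lambda_h^{-1}}\big),\qquad \underline Q_h=\Pi_H\big(\langle\underline w_h,\phi\rangle-\beta\|\phi\|_{\Lambda_h^{-1}}\big).$$
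Here $\underline w_h$ is defined like $\overline w_h$, with $\underline V_{h+1}$ in place of $\overline V_{h+1}$. A *solver* then returns a joint distribution $\sigma_h(x)$ for each state. The algorithm sets $\overline V_h(x)=\mathbb E_{\sigma_h(x)}\overline Q_h$ and $\underline V_h(x)=\mathbb E_{\sigma_h(x)}\underline Q_h$, and plays $\sigma$. We suppress the index $k$ when it is clear.

We call a solver **$\epsilon$-accurate** if $\sigma_h(x)$ is always a CCE of some pair of matrices within $\epsilon$, entrywise, of $(\overline Q_h(x,\cdot,\cdot),\underline Q_h(x,\cdot,\cdot))$. The routine FIND_CCE of Xie et al. (2020) is $\epsilon$-accurate with $\epsilon=1/T$. Any exact Nash, correlated or coarse correlated equilibrium solver is $0$-accurate. Two properties follow directly from (1).

- **(S1)** The output satisfies (1) for $(\overline Q_h,\underline Q_h)$ up to an additive $2\epsilon$.
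- **(S2)** If one action of a player beats each of that player's other actions by more than $2\epsilon$ against every opposing action, then it is played with probability one.

Throughout, we set
$$\Gamma:=\min\{A,\log(1/\epsilon)\},$$
with $\Gamma=A$ when $\epsilon=0$.

## 3 Main Results

### 3.1 Lower Bounds

In this subsection the solver may be randomized, may depend on the history, and may even know the true game. The constants $c,C>0$ are universal.

**Theorem 1 (Accurate Equilibria Overfit).** Let $d,A\ge C$, $0\le\epsilon\le(dH)^{-C}$ and $H\le\beta\le c\,dH\sqrt\Gamma$. There exist a finite game satisfying Assumption 1, a number $K_0\lesssim d\beta^2$, and a deterministic sequence of initial states that is constant after episode $K_0$, with the following property. For every $\epsilon$-accurate solver, with probability at least $0.99$,
$$V_1^{*,\nu^k}(x_1^k)-V_1^{\pi^k,*}(x_1^k)\ge\frac H{1000}\qquad\text{for all }k>K_0,$$
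while $\overline V_1^k(x_1^k)-\underline V_1^k(x_1^k)\lesssim\beta H/\sqrt{k-K_0}$.

The proof is given in Section 4. The failure is permanent, and the algorithm's own certificate of the gap tends to zero. A larger bonus can prevent it, at the cost of more exploration.

**Theorem 2 (Lower Bound for a Tuned Bonus).** Let $d,A\ge C$, $0\le\epsilon\le\min\{(dH)^{-C},K^{-1/2}\}$ and $H\le\beta\le c\sqrt K$. There exist a game satisfying Assumption 1 and a deterministic sequence of initial states such that, for every $\epsilon$-accurate solver, with probability at least $0.99$,
$$\mathrm{Gap}(K)\gtrsim\min\big\{T,\sqrt{\Gamma d^3H^3T}\big\}.$$

We prove this in Appendix B. The two theorems have the following consequences.

**Necessity of rounding:** Take $\epsilon=0$ and the prescribed bonus $\beta=c_0dH\sqrt{\log(2dT/p)}$, for any constant $c_0\ge1$. Theorem 1 applies with $A=O(c_0^2\log(dT/p))$ and gives $\mathrm{Gap}(K)\ge T/2000$ once $K\ge2K_0$. Hence the main guarantee of Xie et al. (2020) is false without rounding, for every equilibrium selection rule. By Theorem 2, retuning $\beta$ still leaves a factor $\sqrt A$.

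**Tightness of the published bound:** For $\epsilon=1/T$ and $T\ge(dH)^C$, Theorem 2 gives a gap of order $\sqrt{d^3H^3T\min\{A,\log T\}}$. The factor $\sqrt d$ introduced by the covering argument is therefore a real cost of the algorithm.

### 3.2 Upper Bounds

We consider four solvers, each with a complexity parameter $\Gamma'$. The first two take $0<\epsilon\le K^{-1/2}$ and are $\epsilon$-accurate. The last two are exact.

| Solver | Output | $\Gamma'$ |
|---|---|---|
| ROUND | any fixed CCE rule, applied after rounding each payoff down to a multiple of $\epsilon$ | $\log(1/\epsilon)$ |
| LEX$_\epsilon$ | the lexicographically smallest CCE, with square roots evaluated as described below | $A\log A+\log\log(3/\epsilon)$ |
| LEX$_0$ | the lexicographically smallest CCE | $A^2$ |
| GREEDY (turn-based games) | the first best action of the active player | $0$ |

The bonus has the form $\sqrt q$ with $q\in[0,\beta^2]$. LEX$_\epsilon$ replaces it by $0$ on $[0,\epsilon^2]$. On each interval $(2^j\epsilon^2,2^{j+1}\epsilon^2]$ it uses the Taylor polynomial about the midpoint. Degree $O(\log(\beta/\epsilon))$ gives error at most $\epsilon$.

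**Theorem 3 (Upper Bounds).** Let Assumption 1 hold, $p\in(0,1)$ and $\iota=\log(2dAT/p)$. With any of the four solvers and $\beta=CdH\sqrt{\Gamma'+\iota}$, with probability at least $1-p$,
$$\mathrm{Gap}(K)\lesssim\sqrt{(\Gamma'+\iota)\,d^3H^3T\,\iota}.$$

The proof is given in Appendix C. Taking $p=1/T$ and the better of the first two solvers, we obtain a match with Theorem 2.

**Corollary 1 (Price of Accuracy).** For a large enough universal $C$, suppose that $d,A\ge C$, $K\ge Cd^3H^2\Gamma\log(dAT)$, and
$$2^{-2^A}\le\epsilon\le\min\{(dH)^{-C},K^{-1/2}\}.$$
Then the worst-case expected gap of OMNI-VI, minimized over $\epsilon$-accurate solvers and $\beta\in[H,c\sqrt K]$, equals $\sqrt{\Gamma d^3H^3T}$ up to a factor $O(\log(dAT))$.

**Entrywise rounding and turn-based games:** ROUND sees only the numerical payoffs at the current state. Thus any deterministic CCE routine fed with fixed-point payoffs can replace the net over parameters. For turn-based games, exact maximization costs only a logarithm of $A$. The polynomial cost of exactness is specific to simultaneous moves.

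## 4 Proof of Theorem 1

We use two technical lemmas from Appendix A. The proof has five steps.

1. **Construction.** P1 chooses between a safe action and entering a random *memory state*.
2. **Writing.** During a warm-up, visits to memory states are recorded in the Gram matrix.
3. **Reading.** Afterwards, the equilibrium at each memory state reads that state's digit.
4. **Memorization.** P2 plays well at most visited memory states and badly at most others.
5. **The gap.** P1 never enters again, although entering would exploit P2.

### 4.1 Construction

Fix universal constants in the order $C_1,C_2,c_1,c,C$. Each upper-case constant is large, and each lower-case constant is small, in terms of the earlier ones. Set
$$\delta=\tfrac1{100},\quad U=\tfrac H{100},\quad D=\lfloor d/5\rfloor-1,\quad m=\lfloor c_1\Gamma\rfloor,\quad R=2m,\quad L=2R+4,$$
$$n=\lceil C_1\beta^2\rceil,\qquad n_0=\Big\lceil\frac{C_1\beta^2}{DH^2}\Big\rceil,\qquad \eta=(2^mdH)^{-C_2}.$$
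The hypotheses of the theorem then give
$$D\ge C_1,\quad 2R+8\le A,\quad \frac{m+1}{2^m}\le\delta,\quad \beta\le dH\sqrt m,\quad \frac{n_0}{Dm}\le\frac\delta{600},\quad \epsilon\le\eta^6.\tag{2}$$
The notation $O^*(\cdot)$ hides a factor $(2^mdH)^{C'}$, where $C'$ depends only on $C_1$. By the choice of $C_2$, each $O^*(\eta)$ term below is smaller than any required inverse polynomial in $2^mdH$.

**The model.** We use $5D+5$ standard basis vectors and assign to each an entry of $\theta$ and of $\mu$, the same at all steps. Unused coordinates get zero. Below, $i,j\in[D]$ and $\ell\in[m]$.

| Basis vector | Entry of $\theta$ | Entry of $\mu$ |
|---|---|---|
| $e_\pm$ | $\pm U/(H-1)$ | unit mass at $z_\pm$ |
| $e_*$ | $U/(8H)$ | unit mass at $z_*$ |
| $e_0$ | $2U/(H-1)$ | mass $2$ at $z_+$ |
| $e_i$ | $0$ | uniform distribution on $\{x_{ij\ell}\}_{j,\ell}$ |
| $e_i^\pm$ | $0$ | unit mass at $x_i^\pm$ |
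| $o,\ u_i,\ v_j$ | $0$ | $0$ |

At the states $z_\pm$, $z_*$, $s_i$, $s_i^\pm$ and $x_i^\pm$, the feature does not depend on the actions. It equals $e_\pm$, $e_*$, $e_i$, $e_i^\pm$ and $(e_0\pm u_i)/2$, respectively.

At the state $s_*$, P1 has one action, *stay*, with feature $e_*$. All its other actions are copies of *enter*, with feature $\frac1D\sum_{i=1}^De_i$. P2 has no effect there.

**Initial states.** There are four phases.

- Phase 1 has $n$ episodes from each of $z_+$ and $z_-$.
- Phase 2 has $n_0$ episodes from each $s_i$.
- Phase 3 has $n-n_0$ episodes from each $s_i^+$ and $n$ from each $s_i^-$.
- Phase 4 begins after $K_0=2n(D+1)$ episodes and always starts from $s_*$.

**Actions at a memory state.** Fix $x=x_{ij\ell}$. P2 has an action *write*, with
$$\phi(x,a,\mathsf{write})=\tfrac12(e_0+u_i)+\eta2^{-\ell}v_j\qquad\text{for all }a.$$
It also has the *reading actions*
$$\mathcal B=\{\mathsf p_1,\dots,\mathsf p_4\}\cup[R]\cup\{\mathsf{idle},\mathsf{bad}\}.$$

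Let $f(t)=\min\{2t,2-2t\}$ be the tent map, and let
$$\mathcal G=\{(g_0,\dots,g_R)\in[0,1]^{R+1}:\ g_s\le f(g_{s-1})\text{ for }s\in[R]\}.$$
For $g\in\mathcal G$, define a distribution $y=y^g$ on $\mathcal B$ by
$$Ly(\mathsf p_1)=Ly(\mathsf p_2)=g_0,\quad Ly(\mathsf p_3)=Ly(\mathsf p_4)=1-g_0,\quad Ly(s)=g_s,\quad 2y(\mathsf{bad})=1-g_\ell,\tag{3}$$
with the remaining mass on $\mathsf{idle}$.

Substitute $g_0=Ly(\mathsf p_1)$ and $g_s=Ly(s)$. The set $\{y^g\}$ is then cut out by the four remaining equations of (3), each written as two inequalities, and by the $2R$ inequalities $g_s\le2g_{s-1}$ and $g_s\le2-2g_{s-1}$. Using $\sum_by(b)=1$, write these as
$$M(a,y):=\sum_{b\in\mathcal B}M(a,b)y(b)\le0,\qquad a\in[2R+8].$$
The entries of $M$ are $O(L)$. Its rows are the actions of P1. Surplus actions of the two players duplicate row $1$ and column $\mathsf{idle}$, and we identify duplicates.

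**Features of the reading actions.** Let $\psi_{\mathsf p_1}=-\psi_{\mathsf p_2}=u_i-v_j$ and $\psi_{\mathsf p_3}=-\psi_{\mathsf p_4}=u_i+v_j$, and let $\psi_b=0$ otherwise. Let $\chi(\mathsf p_1)=L$ and $\chi(s)=-4^{-s}L$ for $s\in[R]$, and let $\chi(b)=0$ otherwise. Define
$$\underline\omega=\frac n{n+1}\Big[\frac{2U}{H-1}+\underline V_3(z_+)-\underline V_3(z_-)\Big],$$
where $\underline V_3(z_+)$ and $\underline V_3(z_-)$ stand for the explicit numbers of Lemma 4 with $N=(2D+1)n$ and $N=n$, respectively. Define $\overline\omega$ likewise. By that lemma, both are within $2\delta U$ of $2U$. Put
$$\lambda=\frac{2\beta^2\eta^5}{L\,\delta U\,(n+2)},\qquad B_b=\delta U+\frac{\underline\omega}4\mathbf 1\{b=\mathsf{bad}\},$$
$$\alpha=\frac12+\frac14\mathbf 1\{b=\mathsf{bad}\}+\eta M(a,b)+\frac{\lambda\chi(b)}{\underline\omega},\qquad \rho=\Big(\frac{B_b^2}{\beta^2}-\frac{\alpha^2+(1-\alpha)^2}{n+1}\Big)^{1/2},$$
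and finally
$$\phi(x,a,b)=\alpha e_++(1-\alpha)e_-+\rho\,o+\eta^2\psi_b,\qquad b\in\mathcal B.\tag{4}$$

We have $\alpha\in[0.4,0.8]$. The number $\rho$ is real because $(\delta U)^2\ge1/C_1$, and $\rho\le0.01$. Hence every feature has norm at most one and defines a reward in $[-1,1]$ and a transition probability. Also $\|\theta\|\le1$, and $\|\int V\,d\mu\|^2\le3D+7\le d$ for $|V|\le1$. Assumption 1 therefore holds.

### 4.2 Writing

Let $N_{ij\ell}$ be the number of visits to $x_{ij\ell}$ in Phase 2, and set $\xi_{ij}=\sum_\ell2^{-\ell}N_{ij\ell}$. Call an episode of Phase 4 *clean* if P1 has played *stay* in all earlier episodes of that phase. In this subsection and the next, $\Lambda=\Lambda_2$, and $w$ is either $\overline w_2$ or $\underline w_2$.

**Lemma 1 (Writing).** P2 plays *write* in every episode of Phase 2. In every clean episode, at every memory state $x_{ij\ell}$,
$$\underline Q_2(x_{ij\ell},a,\mathsf{write})\ge U/2,\qquad u_i^\top\Lambda^{-1}v_j=-\frac{\eta\,\xi_{ij}}{n+2}+O^*(\eta^2).$$

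*Proof.* Consider an episode after Phase 1, and suppose that no reading action has been played so far. Then $\Lambda$ is block diagonal. The vectors $e_+,e_-,o$ form one-dimensional blocks with entries $n+1,n+1,1$. The span of $e_0$ and all the $u_i,v_j$ forms another block, which we call the memory block. By Lemma 4,
$$|\langle w,e_\pm\rangle\mp U|\le\delta U.\tag{5}$$
By the definition of $\rho$, the bonus of a reading action does not depend on $a$. It equals
$$\big(B_b^2+\beta^2\eta^4q_b\big)^{1/2},\qquad q_b:=\psi_b^\top\Lambda^{-1}\psi_b\le2.\tag{6}$$

Every sample in the memory block has $e_0$-coordinate $1/2$ and moves to $z_+$. These samples therefore share one regression target $Y$, with $|Y-U|\le\delta U$, and their features sum to $2(\Lambda-I)e_0$. So the memory component of $w$ is $2Y(I-\Lambda^{-1})e_0$, which has norm at most $3U$. For the feature $\phi$ of *write*, it follows that
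$$|\langle w,\phi\rangle-Y|\le3U\|\phi\|_{\Lambda^{-1}}\le0.03\,\beta\|\phi\|_{\Lambda^{-1}}.\tag{7}$$

In Phase 2 we have $\|u_i\|_\Lambda^2\le1+n_0/4$ and $\langle\phi,u_i\rangle=1/2$. By Cauchy–Schwarz,
$$\beta\|\phi\|_{\Lambda^{-1}}\ge\beta/\sqrt{4+n_0}\ge H/\sqrt6.$$
Thus (7) gives $\underline Q_2\le-30U$ for *write*, whereas (5) and (6) give $\underline Q_2\ge-2U$ for every reading action. By (S2) and induction, P2 plays *write* throughout Phase 2.

In a clean episode, the vector $(e_0+u_i)/2$ has occurred $n-n_0\ge n/2$ times at step 2. Hence $\beta\|\phi\|_{\Lambda^{-1}}\le\beta\sqrt{2/n}+\beta\eta\le\delta U$, and (7) gives the first bound.

For the second bound, write the memory block as $G+E$, where $E$ collects the terms involving $\eta$. The two signs of $u_i$ have occurred equally often, so $G$ is diagonal, with entry $1+n/2$ at $u_i$ and $1$ at $v_j$. Moreover, $\|E\|=O^*(\eta)$ and $u_i^\top Ev_j=\eta\xi_{ij}/2$. The claim follows from the identity
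$$(G+E)^{-1}=G^{-1}-G^{-1}EG^{-1}+G^{-1}E(G+E)^{-1}EG^{-1}.\qquad\square$$

### 4.3 Reading

Write $f^\ell$ for the $\ell$-th iterate of $f$, and define
$$J_\xi(g)=(1-2\xi)g_0-\sum_{s=1}^R4^{-s}g_s.$$

**Lemma 2 (Reading).** In a clean episode, let $y_x$ be P2's marginal of $\sigma_2(x)$ at $x=x_{ij\ell}$. Then
$$\overline V_2(x)\le3\delta U+2Uy_x(\mathsf{bad}),\qquad V_2^{*,\nu^k}(x)\ge\tfrac U2y_x(\mathsf{bad})-\delta U.\tag{8}$$
If $\xi_{ij}\le1$, then also
$$\Big|y_x(\mathsf{bad})-\frac{1-f^\ell(\xi_{ij})}2\Big|\le\delta.\tag{9}$$

*Proof.* In a clean episode, $\langle\underline w_2,e_+-e_-\rangle=\underline\omega$ and $\langle\overline w_2,e_+-e_-\rangle=\overline\omega$. No payoff of a reading action is clipped. Put $M(a,\mathsf{write})=0$. By (4) and (6), there are functions $\kappa,\kappa'$ of $b$ alone such that
$$\overline Q_2(x,a,b)=\eta\overline\omega M(a,b)+\kappa'(b),\qquad \underline Q_2(x,a,b)=Q_0+\eta\underline\omega M(a,b)+\kappa(b),$$
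where $Q_0=\frac12\langle\underline w_2,e_++e_-\rangle-\delta U\le0$. Lemma 1 gives $\kappa(\mathsf{write})\ge U/2$. For $b\in\mathcal B$,
$$\kappa(b)=\lambda\chi(b)+\eta^2\langle\underline w_2,\psi_b\rangle-\frac{\beta^2\eta^4q_b}{2\delta U}+O^*(\eta^8)=O^*(\eta^2).$$
For $b=\mathsf{bad}$, this uses that the extra estimate $\underline\omega/4$ exactly cancels the extra bonus.

Under $y^g$ the terms linear in $\psi_b$ cancel. By Lemma 1,
$$q_{\mathsf p_1}-q_{\mathsf p_3}=-4u_i^\top\Lambda^{-1}v_j=\frac{4\eta\xi_{ij}}{n+2}+O^*(\eta^2).$$
The choice of $\lambda$ now yields, for a number $\kappa_0$ independent of $g$,
$$\langle\kappa,y^g\rangle=\kappa_0+\lambda J_{\xi_{ij}}(g)+O^*(\eta^6).\tag{10}$$

*The equilibrium nearly minimizes a penalized objective.* Let
$$F(y)=\eta\underline\omega\max_aM(a,y)+\langle\kappa,y\rangle.$$
For $\sigma=\sigma_2(x)$, property (S1) gives
$$\eta\overline\omega\big[\max_aM(a,y_x)-\mathbb E_\sigma M\big]\le2\epsilon,\qquad \eta\underline\omega\,\mathbb E_\sigma M+\langle\kappa,y_x\rangle\le\min F+2\epsilon.$$
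Since $\underline\omega\le2\overline\omega$, we obtain $F(y_x)\le\min F+6\epsilon$.

Let $t=y_x(\mathsf{write})$, and let $\tilde y$ be $y_x$ conditioned on $\mathcal B$ (arbitrary if $t=1$). Then $F(y_x)=(1-t)F(\tilde y)+t\kappa(\mathsf{write})$. Also $\min F\le F(y^g)=\langle\kappa,y^g\rangle=O^*(\eta^2)$. Therefore
$$t=O^*(\eta^6),\qquad F(\tilde y)\le\min F+12\epsilon.$$

*The penalty enforces the constraints.* Let $\zeta=\max_aM(a,\tilde y)$. It is nonnegative because the equations give pairs of opposite rows. Define $g\in\mathcal G$ by
$$g_0=\min\{L\tilde y(\mathsf p_1),1\},\qquad g_s=\min\{L\tilde y(s),f(g_{s-1})\}.$$
The adjustment to $g_0$ is at most $\zeta$. The adjustment to $g_s$ is at most $\zeta$ plus twice the adjustment to $g_{s-1}$. Hence $\|\tilde y-y^g\|_1\lesssim2^R\zeta$, and
$$F(\tilde y)\ge F(y^g)+\eta\underline\omega\zeta-O^*(\eta^2\zeta)\ge F(y^g)+\eta U\zeta.$$
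It follows that $\zeta=O^*(\eta^5)$ and $F(y^g)\le\min F+12\epsilon$. Since $1/\lambda=O^*(\eta^{-5})$, equation (10) gives
$$J_{\xi_{ij}}(g)\le\min_{\mathcal G}J_{\xi_{ij}}+O^*(\eta)\le\min_{\mathcal G}J_{\xi_{ij}}+4^{-R}/2.$$
Lemma 5, together with (2) and (3), now proves (9).

Finally, (5) and (6) give $\overline Q_2\le2\delta U+2U\mathbf 1\{b=\mathsf{bad}\}+O^*(\eta)$ on $\mathcal B$, and *write* contributes at most $Ht$ to $\overline V_2(x)$. The true expected return from step 2 is $(2\alpha-1)U$ after a reading action and $U$ after *write*. These facts prove (8). $\square$

### 4.4 Memorization

**Lemma 3 (Visited and Typical States).** With probability at least $0.99$ over the transitions of Phase 2, the following holds in every clean episode. The average of $y_x(\mathsf{bad})$ over the $Dn_0$ visits of Phase 2 is at most $2\delta$. Its average over all memory states is at least $\frac12-2\delta$.

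*Proof.* Let $\varrho=n_0/(Dm)=\mathbb EN_{ij\ell}$. For $x=x_{ij\ell}$, write $\xi=\xi_{ij}$ and $S=\sum_{\ell'\ge\ell}2^{\ell-\ell'}N_{ij\ell'}$. If $\xi\le1$, then
$$f^\ell(\xi)=\operatorname{dist}(2^\ell\xi,2\mathbb Z)=\operatorname{dist}(S,2\mathbb Z).$$
By (9), $y_x(\mathsf{bad})\ge\frac12-\frac12(S+\xi)-\delta$, and this is trivially true when $\xi>1$. Moreover, $\mathbb E(S+\xi)\le3\varrho$.

Now condition on a given episode of Phase 2 visiting $x$. Write $S=1+S'$ and $\xi=2^{-\ell}+\xi'$, where $S'$ and $\xi'$ count the other episodes. By independence, their conditional means are at most $2\varrho$ and $\varrho$. If $\xi'\le\frac12$, then $\xi\le1$ and $f^\ell(\xi)\ge1-S'$. So in all cases
$$y_x(\mathsf{bad})\le S'/2+2\xi'+\delta.$$

The two averaged error terms, $\frac12(S+\xi)$ and $S'/2+2\xi'$, depend only on the transitions of Phase 2. Each has mean at most $3\varrho\le\delta/200$. By Markov's inequality, each exceeds $\delta$ with probability at most $1/200$. $\square$

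### 4.5 Establishing the Duality Gap

Work on the event of Lemma 3 and consider a clean episode. The matrix $\Lambda_1$ is diagonal, with entry $n_0+1$ at each $e_i$. The estimate for *enter* is $n_0/(n_0+1)$ times the average of $\overline V_2$ over the visits of Phase 2. By (8),
$$\overline Q_1(s_*,\mathsf{enter})\le7\delta U+\frac\beta{\sqrt{D(n_0+1)}}\le8\delta U.$$

On the other hand, $\overline Q_1(s_*,\mathsf{stay})\ge U/8$. This follows by backward induction on the step, since
$$\frac N{N+1}V+\frac\beta{\sqrt{N+1}}\ge V\qquad\text{for all }N\ge0\text{ and }0\le V\le\beta.$$
By (S2), P1 plays *stay*. By induction, every episode of Phase 4 is clean, and $V_1^{\pi^k,*}(s_*)=U/8$.

A best response to $\nu^k$ can enter and reach a uniformly random memory state. By (8) and Lemma 3,
$$V_1^{*,\nu^k}(s_*)\ge\tfrac U2\big(\tfrac12-2\delta\big)-\delta U=\tfrac U4-2\delta U.$$
The gap is therefore at least $U/8-2\delta U\ge H/1000$.

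The bound on $\overline V_1-\underline V_1$ follows from Lemma 4 with $N=k-K_0-1$ when $N\ge16\beta^2$, and from clipping otherwise. This proves Theorem 1. $\square$

## 5 Conclusion

Rounding in OMNI-VI limits how much the equilibrium can learn about the sample. Each digit of accuracy, up to about $A$ digits, can expose on the order of $d^2$ further bits, and the bonus must pay for them.

Two questions remain open. For exact solvers, our bounds place the dependence of the gap on the number of actions between $\sqrt A$ and $A$. The difference comes from eliminating the square roots in the bonus. Also, our hard games depend on $\beta$ and use a warm-up sequence of initial states, as the model permits. We do not know whether the same lower bound holds with a single initial state.

## Appendix A. Technical Lemmas

**Lemma 4 (Absorbing States).** Let a basis vector $e$ give reward $r$, with $|r|\le1/4$, and lead to a state at which all action pairs have feature $e$. Suppose that $\beta\ge H$, and that at each of the steps $h,\dots,H$ exactly $N\ge16\beta^2$ past features equal $e$ and the rest are orthogonal to $e$. With $\gamma=N/(N+1)$, the upper and lower values of the feature $e$ at step $h$ are
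$$\Big(\gamma r\pm\frac\beta{\sqrt{N+1}}\Big)\sum_{s=0}^{H-h}\gamma^s.$$
Both are within $2H\beta/\sqrt N$ of $(H-h+1)r$.

*Proof.* The values obey $V_h=\gamma(r+V_{h+1})\pm\beta/\sqrt{N+1}$. They stay in $[-H/2,H/2]$, so clipping is inactive. The last claim uses $1-\gamma^H\le H/N$. $\square$

**Lemma 5 (Digit Extraction).** If $\xi\in[0,1]$, $g\in\mathcal G$ and $J_\xi(g)\le\min_{\mathcal G}J_\xi+4^{-R}/2$, then $|g_\ell-f^\ell(\xi)|\le(\ell+1)2^{\ell-R}$ for all $\ell\le R$.

*Proof.* Let $P(t)=2t-t^2$. Then $P(f(t))=4t(1-t)$ and $P(t)=t+t(1-t)$. Telescoping gives
$$J_\xi(g)+\xi^2=(g_0-\xi)^2+\sum_{s=1}^R4^{-s}\big[P(f(g_{s-1}))-P(g_s)\big]+4^{-R}g_R(1-g_R).$$
For $0\le t'\le t\le1$ we have $P(t)-P(t')\ge(t-t')^2$, so all terms are nonnegative. At the orbit $g_s=f^s(\xi)$, the right side is at most $4^{-R}/4$. At the given $g$, it is therefore at most $4^{-R}$. Hence $|g_0-\xi|\le2^{-R}$ and $|g_s-f(g_{s-1})|\le2^{s-R}$. The claim follows since $f$ is $2$-Lipschitz. $\square$

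## Appendix B. Proof of Theorem 2

**Lemma 6 (Cost of a Large Bonus).** Under the hypotheses of Theorem 2, there are a game and a deterministic sequence of initial states on which every $\epsilon$-accurate solver has
$$\mathrm{Gap}(K)\gtrsim\min\{T,\beta H\sqrt{dK}\}.$$

*Proof.* For this proof, let $D=\min\{\lfloor d/2\rfloor,\lfloor K/(600\beta^2)\rfloor\}\ge1$ and $n=\lfloor K/(18D)\rfloor\ge16\beta^2$. Take $D$ copies of the following game, on disjoint coordinates.

There are two absorbing states as in Lemma 4: a good one with reward $r=\beta/(8\sqrt n)$ and a poor one with reward $0$. At a third state, P1's first action has the feature of the poor state, and its other actions have the feature of the good state. Start $16n$ episodes at the good state, then $n$ at the poor state, then $n$ at the third state. Any leftover episodes come last.

At the third state, as long as only the first action has been played, Lemma 4 gives
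$$\overline Q_1(\text{good})\le\frac{3H\beta}{8\sqrt n},\qquad \overline Q_1(\text{poor})\ge\Big(1-\frac Hn\Big)\frac{H\beta}{\sqrt{2n}}\ge\frac{H\beta}{2\sqrt n}.$$
The difference exceeds $2/\sqrt K\ge2\epsilon$. By (S2), the first action is played in all $n$ episodes. Thus $\mathrm{Gap}(K)\ge DnHr\gtrsim\beta H\sqrt{DK}$, which is the claim. $\square$

To prove Theorem 2, apply Theorem 1 if $\beta\le c\,dH\sqrt\Gamma$ and $K\ge2K_0$. Otherwise, either $\beta\gtrsim dH\sqrt\Gamma$ or $K\lesssim d\beta^2$. In both cases Lemma 6 gives the stated bound. $\square$

## Appendix C. Proof of Theorem 3

We may assume $\beta\le T$, since otherwise the claim follows from $\mathrm{Gap}(K)\le2T$. Put $\Xi=d^2(\Gamma'+\iota)$. We use three standard facts, under the usual measurability conventions.

- **(F1)** A family of $N$ polynomials of degree at most $q$ in $s$ real variables has at most $(8eqN)^s$ sign patterns in $\{-,0,+\}^N$ (Goldberg and Jerrum, 1995, after Warren).
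- **(F2)** Let a class of sets have shatter function $\mathbb S$, and draw $N$ i.i.d. points from a distribution $\varpi$. With probability at least $1-p'$, every set $E$ in the class contains at most $2N\varpi(E)+4\log(4\mathbb S(2N)/p')$ of the points. This follows from Boucheron et al. (2005, Theorem 5.1).
- **(F3)** Fix $h$, and let $\varepsilon_\tau$ be bounded by $O(H)$ and have mean zero given $\phi_h^\tau$ and the past. With probability at least $1-p'$, for all $k\le K$, we have $\|\sum_{\tau<k}\phi_h^\tau\varepsilon_\tau\|^2_{(\Lambda_h^k)^{-1}}\lesssim H^2(d\iota+\log(1/p'))$. Also, deterministically, $\sum_k\|\phi_h^k\|^2_{(\Lambda_h^k)^{-1}}\lesssim d\iota$ (Abbasi-Yadkori et al., 2011, Theorem 1 and Lemma 11).

### C.1 Counting Value Functions

**Lemma 7 (Growth).** For each solver there is a data-independent class $\mathcal W$ of functions $\mathcal S\to[-2H,2H]$ with two properties. Every $\overline V_h^k$ and $\underline V_h^k$ with $h\le H$ is uniformly within $2/\sqrt K$ of a member of $\mathcal W$. On any $N$ states, $\mathcal W$ has at most $\exp(O(\Xi+d^2\log N))$ distinct restrictions.

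*Proof.* The payoffs are determined by $\vartheta=(\overline w,\underline w,\Sigma)$, where $\Sigma=\beta^2\Lambda^{-1}$. This parameter has $O(d^2)$ coordinates. Each payoff equals $\Pi_H(\langle w,\phi\rangle\pm\sqrt q)$, with $q=\phi^\top\Sigma\phi$ linear in $\vartheta$.

For each $\vartheta$ with $0\preceq\Sigma\preceq\beta^2I$, take the two expected payoffs in the game that the solver actually solves, and round them down to multiples of $K^{-1/2}$. These functions of the state form $\mathcal W$, which has the first property. We count its restrictions using (F1).

A comparison of $\langle w,\phi\rangle\pm\sqrt q$ with a number $t$ is decided by the signs of $\langle w,\phi\rangle-t$ and $(\langle w,\phi\rangle-t)^2-q$. So for ROUND, the signs of $O(NA^2H/\epsilon)$ quadratics determine all the rounded matrices, and hence the values.

For the other solvers, first fix which entries are clipped at the $N$ states. For LEX$_\epsilon$, also fix which polynomial pieces are used. By (F1), the number of possibilities is within the claimed bound, so it suffices to count within each one.

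With slack variables, the CCE polytope has $2A+1$ independent equations and $A^2+2A$ nonnegative variables. It therefore has $A^{O(A)}$ candidate bases, and its lexicographic minimum is a basic feasible solution. By Cramer's rule, the signs of $A^{O(A)}H\sqrt K$ polynomials of degree $O(A)$ in the payoffs determine which bases are feasible, how their solutions are ordered, and how their values are rounded.

For LEX$_\epsilon$, these are polynomials in $\vartheta$ of degree $O(A\log(\beta/\epsilon))$, and (F1) gives the claim.

For LEX$_0$, each of them involves at most $A^2$ square roots. The sign of $P+P'\sqrt q$ is determined by the signs of $P$, $P'$ and $P^2-P'^2q$. Eliminating the roots one at a time multiplies the number of polynomials by at most $3^{A^2}$ and their degree by at most $2^{A^2}$. Again (F1) gives the claim.

GREEDY needs only $O(A^2+AH\sqrt K)$ comparisons per state. Each involves at most two roots, which we eliminate in the same way. $\square$

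### C.2 Uniform Concentration

**Lemma 8 (Concentration).** With probability at least $1-p/2$, for all $k$, $h$ and $V\in\{\overline V_{h+1}^k,\underline V_{h+1}^k\}$,
$$\Big\|\sum_{\tau<k}\phi_h^\tau\big[V(x_{h+1}^\tau)-(\mathbb P_hV)(x_h^\tau,a_h^\tau,b_h^\tau)\big]\Big\|_{(\Lambda_h^k)^{-1}}\lesssim H\sqrt\Xi.$$

*Proof.* The case $h=H$ is trivial, so fix $h<H$. We use three events, each failing with probability at most $p/(6H)$.

*Coupling.* Let $\varpi$ be the probability measure proportional to $\sum_i|\mu_h^{(i)}|$. By Assumption 1, every transition distribution at step $h$ is at most $d^{3/2}\varpi$. We may therefore generate these transitions by rejection sampling from one i.i.d. stream $Z_1,Z_2,\dots\sim\varpi$, with conditional acceptance probability $d^{-3/2}$ at each trial. By a Chernoff bound, for a suitable $N\asymp d^{3/2}(K+\iota)$, the $K$ transitions use distinct indices in $[N]$. This is the first event.

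*A cover in measure.* Consider $s\ge2$ members of $\mathcal W$ that pairwise differ on sets of $\varpi$-measure greater than $1/N$. With positive probability, $\lceil2N\log s\rceil$ random points distinguish all pairs. Lemma 7 then gives $\log s\lesssim\Xi+d^2\log(2N\log s)$, so $\log s\lesssim\Xi$. Fix a maximal such family $\mathcal C$. By (F3) and a union bound, the desired inequality holds for all members of $\mathcal C$. This is the second event.

*The remainder.* Apply (F2) to the sets $\{W\ne W'\}$ with $W,W'\in\mathcal W$. Every such set of measure at most $1/N$ contains $O(\Xi)$ of the points $Z_1,\dots,Z_N$. This is the third event.

Given $V$, choose $W\in\mathcal W$ as in Lemma 7. By maximality, there is $W'\in\mathcal C$ with $\varpi(W\ne W')\le1/N$. The difference $\Delta=V-W'$ satisfies
$$|\Delta|\le2/\sqrt K+4H\,\mathbf 1\{W\ne W'\}.$$
Hence $\sum_\tau\Delta(x_{h+1}^\tau)^2\lesssim H^2\Xi$ and $|\mathbb P_h\Delta|\lesssim H/\sqrt K$. For any numbers $c_\tau$, we have $\|\sum_{\tau<k}\phi_h^\tau c_\tau\|^2_{(\Lambda_h^k)^{-1}}\le\sum_\tau c_\tau^2$. So $\Delta$ contributes $O(H\sqrt\Xi)$. $\square$

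### C.3 Establishing the Duality Gap Bound

The remaining argument follows Jin et al. (2020) and Xie et al. (2020). For $|V|\le H$, we have $r_h+\mathbb P_hV=\langle\phi,w_V\rangle$ with $\|w_V\|\le2H\sqrt d$. The ridge estimate of $w_V$ has error $\Lambda_h^{-1}(X-w_V)$, where $X$ is the vector bounded in Lemma 8. For large $C$, it follows that
$$|\langle\overline w_h,\phi\rangle-r_h-\mathbb P_h\overline V_{h+1}|\le\beta\|\phi\|_{\Lambda_h^{-1}},$$
and likewise for the lower estimates.

By (S1), backward induction gives
$$\overline V_h\ge V_h^{*,\nu^k}-2\epsilon(H-h+1),\qquad \underline V_h\le V_h^{\pi^k,*}+2\epsilon(H-h+1).$$
Since clipping is monotone and nonexpansive, the same induction gives
$$0\le\overline V_h(x)-\underline V_h(x)\le\mathbb E_{\sigma_h(x)}\Big[\mathbb P_h(\overline V_{h+1}-\underline V_{h+1})+4\beta\|\phi\|_{\Lambda_h^{-1}}\Big].$$
Sum this inequality along the trajectories, and apply the Azuma–Hoeffding inequality and (F3). With probability at least $1-p$ overall,
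$$\mathrm{Gap}(K)\lesssim\epsilon T+H\sqrt{T\iota}+\beta H\sqrt{dK\iota}\lesssim\sqrt{(\Gamma'+\iota)\,d^3H^3T\,\iota}.\qquad\square$$

## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Amir, I., Koren, T., and Livni, R. (2021). SGD generalizes better than GD (and regularization doesn't help). *COLT*.
- Bartlett, P., Maiorov, V., and Meir, R. (1998). Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*.
- Beach, B., Hildebrand, R., and Huchette, J. (2022). Compact mixed-integer programming formulations in quadratic optimization. *Journal of Global Optimization*.
- Block, A., Dagan, Y., Golowich, N., and Rakhlin, A. (2022). Smoothed online learning is as easy as statistical learning. *COLT*.
- Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*.
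- Ghosh, A., Zhou, X., and Shroff, N. (2022). Provably efficient model-free constrained RL with linear function approximation. *NeurIPS*.
- Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*.
- Haghtalab, N., Roughgarden, T., and Shetty, A. (2021). Smoothed analysis with adaptive adversaries. *FOCS*.
- Jin, C., Yang, Z., Wang, Z., and Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Li, X., Di, Q., Zhao, Q., and Gu, Q. (2026). Nearly minimax optimal reinforcement learning for two-player zero-sum linear Markov games. arXiv:2612.45316.
- Murty, K. (1980). Computational complexity of parametric linear programming. *Mathematical Programming*.
- Xie, Q., Chen, Y., Wang, Z., and Yang, Z. (2020). Learning zero-sum simultaneous-move Markov games using function approximation and correlated equilibrium. *COLT*. arXiv:2002.07066.
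- Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks*.
- Zhang, H., Zheng, Z., and Xue, L. (2026). Understanding gap-dependent regret for optimism-based reinforcement learning with linear function approximation. arXiv:2602.20297.
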